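# KERDEQ VERSUS OPTEQ: FOR ‖W‖₂ ≤ 1 AND BOUNDED INPUTS, THE GAUSSIAN KERNEL IS WORTH A LOGARITHMIC FACTOR IN WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

KerDEQ replaces the linear kernel of an optimization induced equilibrium model (OptEq) by a Gaussian kernel, and its authors interpret the result as an infinitely wide model. We determine how much width the replacement is worth. We assume ReLU activations, a fixed bandwidth, a feedback matrix of spectral norm at most one, and bounded injected inputs. Then every KerDEQ of width $h$, with any patch splitting, is approximated uniformly to error $\varepsilon$ by a single linear-kernel OptEq of width $O(h\log(1/\varepsilon))$. An explicit KerDEQ shows that this is optimal in both $h$ and $\varepsilon$, even among ReLU equilibrium networks with non-symmetric weights. As $\varepsilon\to0$, the same order is necessary for every non-constant one-patch KerDEQ whose input matrix has rank $h\ge2$. Feedforward ReLU networks with skip connections attain the optimal size up to a factor $\log\log(1/\varepsilon)$. All our bounds count neurons. They do not control the conditioning of the approximating model.

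## 1 INTRODUCTION

Deep equilibrium models define their features as the solution of a fixed point equation (Bai et al., 2019). In an OptEq (Xie et al., 2021), this equation is the optimality condition of a hidden optimization problem. For the ReLU activation $\sigma$, the equation and the problem are

$$z=\sigma(W^\top Wz+Ux+b),\qquad \min_{z\ge0}\ \tfrac12\|z\|^2-\tfrac12\|Wz\|^2-\langle Ux+b,z\rangle. \tag{1}$$

The input meets the features only through a linear kernel. The KerDEQ paper (Anonymous) uses Gaussian kernels instead, one for each patch $j$ of coordinates:

$$\min_{z\ge0}\ \tfrac12\|z\|^2-\frac1{2\gamma}\sum_{j=1}^P\exp\big(-\gamma\|(Ux+b-Wz)_j\|^2\big). \tag{2}$$

Theorem 1 of that paper expands the Gaussian into infinitely many weight-tied features. On this basis, its authors describe KerDEQ as an OptEq of infinite width with greater representation power.

We observe that such an expansion does not measure the gain. It gives no lower bound on the width that an OptEq needs to imitate a KerDEQ, and it leaves open whether this width is polynomial or exponential in the precision. We answer both questions under the assumption $\|W\|_2\le1$, which covers the regime $\|W\|_2<1$ of that paper's generalization and calibration theorems. For fixed $\gamma$ and bounded $\|Ux+b\|$, our contributions are the following.

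- We construct an OptEq of width $O(h\log(1/\varepsilon))$ that approximates any given KerDEQ of width $h$ to error $\varepsilon$. The constant does not depend on the input dimension or on the patches. Hence the claimed gain cannot be improved to more than a logarithmic factor in width.
- We prove the matching worst-case lower bound $\Omega(h\log(1/\varepsilon))$. We also show that every non-constant one-patch KerDEQ needs at least $\frac{\operatorname{rank}U-1}{2}\log_2(1/\varepsilon)-O(1)$ ReLU neurons, where the $O(1)$ term depends on the model.
- We remove the infinite depth too. A feedforward ReLU network with skip connections and $O(h\log(1/\varepsilon)\log\log(1/\varepsilon))$ neurons suffices.

## 2 RELATED WORKS

### 2.1 Implicit Models

The Gaussian kernel model also appears under the name GEQ in Li et al. (2023). Layers defined by quadratic programs go back to Amos & Kolter (2017). Xie et al. (2021) show that multi-layer OptEqs contain feedforward networks. We need the single-layer model (1), and we reach it with the weak-feedback energies of Xie & Seung (2003).

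Liu et al. (2025) study which maps implicit models can express. Ling et al. (2024) match the kernel matrices of random equilibrium models on Gaussian mixtures with those of shallow networks. Our question concerns the smallest width that reproduces a given model at every input of a bounded set.

### 2.2 Finite Approximations of Smooth Models

Yarotsky (2017) approximates multiplication with $O(\log(1/\varepsilon))$ ReLU neurons, which allows networks to emulate numerical algorithms. Kratsios et al. (2026) give a recent general treatment that includes Newton iterations. Emulating the forward iteration of KerDEQ in this way takes order $\log(1/\varepsilon)$ steps, each with order $\log(1/\varepsilon)$ bits of precision. It therefore spends at least order $h\log^2(1/\varepsilon)$ neurons. We know of no earlier bound below this order.

Our construction relies on the polyhedral approximation of the second-order cone by Ben-Tal & Nemirovski (2001). It also borrows precision doubling (Brent, 1976), hyperbolic rotations (Walther, 1971), and the dyadic schedule of on-line multiplication (Fischer & Stockmeyer, 1974). Our lower bounds use the standard comparison of curvature with the number of affine pieces (Yarotsky, 2017; Safran & Shamir, 2017; Liang & Srikant, 2017). What we add to that method is a proof that no readout can cancel the curvature of a one-patch KerDEQ.

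## 3 GAUSSIAN KERNELS VERSUS LINEAR KERNELS

### 3.1 Formulation and Structure of the Models

Norms are Euclidean or spectral, and $\log$ has base two. Unless stated otherwise, constants in $O(\cdot)$ are absolute. We set $\gamma=1/2$, the value used in the KerDEQ experiments. Section 3.4 treats other values.

A **KerDEQ** has weights $W\in\mathbb R^{m\times n}$, $U\in\mathbb R^{m\times d}$ and $b\in\mathbb R^m$, and a partition of the $m$ rows into patches of sizes $m_1,\dots,m_P$. Its width is $h=\max\{m,n\}$. If $\|W\|\le1$, problem (2) has a unique minimizer $z^*(x)$, which is also its unique equilibrium (Appendix A).

An **OptEq** of width $N$ has an $N\times N$ matrix $W'$ with $\|W'\|<1$. It outputs $F(x)=W'_cz$, where $z$ solves (1) with weights $W',U',b'$. We call it **admissible** if

$$\max\{\|W'\|,\|U'\|,\|b'\|,\|W_c'\|\}<1.$$

This is the norm hypothesis in Theorem 2 of the KerDEQ paper.

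A **ReLU equilibrium network** with $N$ neurons on a set $\mathcal X$ is an equation $y=\sigma(Ay+U'x+b')$ in $\mathbb R^N$ that has exactly one solution for each $x\in\mathcal X$. Its output is affine in $(x,y)$, and the matrix $A$ is arbitrary. This class includes OptEqs. If $A$ is strictly lower triangular, we obtain a feedforward network with skip connections, which we call a **ReLU network**.

### 3.2 Towards OptEqs with Finite Width

Our main result replaces the infinite feature expansion by finitely many linear-kernel neurons.

**Theorem 1.** *Consider a KerDEQ of width $h$ with $\|W\|\le1$ and any patches. Let $\mathcal X$ be compact, with $\|Ux+b\|\le R$ on $\mathcal X$ for some $R\ge2$. For every $0<\varepsilon\le1/2$, there is an admissible OptEq $F$ of width*

$$O\big(h\,(\log(1/\varepsilon)+\log^2R)\big)$$

*such that $\|F(x)-z^*(x)\|\le\varepsilon$ for all $x\in\mathcal X$.*

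The whole feature vector is approximated, so the same OptEq state serves every linear classifier.

The proof runs a Newton method whose precision doubles at each step, so that the sizes of the steps form a geometric series. The obstacle is that a Newton step has input-dependent curvature, whereas the Hessian in (1) is fixed. We overcome it by keeping the patch norms intact and expanding only the radial profile of the kernel. Each patch then has one variable curvature, which we write through

$$\frac{s^2}{2(\frac23+w)}=\min_{p+q=s}\Big[\frac34p^2+\frac{q^2}{2w}\Big].$$

The epigraph of $q^2/w$ is a second-order cone. After polyhedral approximation of this cone, $w$ appears only on the right-hand side of linear constraints, where other neurons can supply it.

The Newton method needs a starting point. It is provided by the next theorem, which also bounds the value of infinite depth.

**Theorem 2.** *Under the assumptions of Theorem 1, a ReLU network with*

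$$O\big(h\log(R/\varepsilon)\,(\log\log(R/\varepsilon)+\log R)\big)$$

*neurons approximates $z^*$ on $\mathcal X$ to error $\varepsilon$. The same width suffices for an OptEq with $\|W'\|$ below any prescribed positive number, if its other weights are unrestricted.*

**Remark 1.** In Theorem 1, the gap $1-\|W'\|$ may be very small. In Theorem 2, the unrestricted weights may be very large. These results therefore do not transfer norm-based generalization bounds from one model to the other.

**Remark 2.** Some restriction on $W$ is necessary. Take $m=n=1$, $W=2$ and $Ux+b=x\in[0,5]$. At any equilibrium, $r=x-2z$ satisfies $r\ge0$ and $x=r+4re^{-r^2/2}$. A continuous choice $r(x)$ would be injective, hence increasing, with $r(0)=0$ and $r(5)>2$. But $r+4re^{-r^2/2}$ has negative derivative at $\sqrt3$. So every choice of equilibria is discontinuous, and none is a uniform limit of OptEqs.

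### 3.3 Towards Matching Lower Bounds

The logarithmic factor cannot be removed, even if we drop the symmetry and the norm constraints of OptEq.

**Theorem 3.** *(a) There is an absolute constant $c>0$ with the following property. For every $h\ge2$, some one-patch KerDEQ of width $h$ has $\|W\|=\|U\|=\|b\|=1/2$, and every ReLU equilibrium network approximating its equilibrium to error $\varepsilon$ on the unit ball has*

$$N\ge\frac{h-1}{2}\log\frac c\varepsilon .$$

*(b) Consider any one-patch KerDEQ with $\|W\|\le1$, and any output $f=\langle w_c,z^*\rangle$ that is not constant on a closed ball $\mathcal X$. There is a constant $C_f$, depending on the model, the output and the ball, such that every ReLU equilibrium network approximating $f$ to error $\varepsilon\le1/2$ on $\mathcal X$ has*

$$N\ge\frac{\operatorname{rank}U-1}{2}\log\frac1\varepsilon-C_f .$$

Theorem 1 with $R=2$ and Theorem 3(a) give the exact order.

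**Corollary 1.** *Among KerDEQs of width $h\ge2$ with $\|W\|,\|U\|,\|b\|<1$, in any input dimension, the worst-case OptEq width needed for error $\varepsilon$ on the unit ball is $\Theta(h\log(1/\varepsilon))$. This holds for all $\varepsilon$ below an absolute constant.*

### 3.4 Patch Splitting and Bandwidth

The patch-split model of the KerDEQ paper multiplies each patch by a shared matrix $W_h$. Absorbing this matrix into $W$, $U$ and $b$ gives (2). Our width and norm assumptions refer to the resulting weights. Under these assumptions, Theorem 1 shows that patch splitting does not raise the order of the worst-case width.

For general $\gamma$, multiplying $z$ and $Ux+b$ by $\sqrt{2\gamma}$ reduces (2) to the case $\gamma=1/2$. Theorems 1 and 2 then hold with $R$ replaced by $\max\{2,\sqrt{2\gamma}R\}$ and $\varepsilon$ by $\min\{1/2,\sqrt{2\gamma}\,\varepsilon\}$ in the size bounds.

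## 4 CONCLUSIONS

For ReLU models with $\|W\|\le1$, fixed bandwidth and bounded injected inputs, replacing the Gaussian kernel by the linear kernel costs a factor $\Theta(\log(1/\varepsilon))$ in width in the worst case. This proves a representational advantage of KerDEQ and shows that the advantage, measured in neurons, is no larger. We leave open the optimal width under a bound on the conditioning, and whether feedforward networks need the extra factor in Theorem 2.

## REFERENCES

B. Amos and J. Z. Kolter. OptNet: Differentiable optimization as a layer in neural networks. *ICML*, 2017.

Anonymous. KerDEQ: Optimization induced deep equilibrium models via Gaussian kernel. Manuscript under double-blind review.

S. Bai, J. Z. Kolter, and V. Koltun. Deep equilibrium models. *NeurIPS*, 2019.

A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26(2):193–205, 2001.

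R. P. Brent. Fast multiple-precision evaluation of elementary functions. *Journal of the ACM*, 23(2), 1976.

M. J. Fischer and L. J. Stockmeyer. Fast on-line integer multiplication. *Journal of Computer and System Sciences*, 9(3), 1974.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4), 1952.

A. Kratsios, S. Brugiapaglia, B. J. Kim, G. Cousins, and H. Sáez de Ocáriz Borde. Algorithmic foundations of deep learning: Complexity-theoretic rates and a characterization of universal approximation. arXiv:2606.26705, 2026.

M. Li, Y. Wang, and Z. Lin. GEQ: Gaussian kernel inspired equilibrium models. *NeurIPS*, 2023.

S. Liang and R. Srikant. Why deep neural networks for function approximation? *ICLR*, 2017.

Z. Ling, L. Li, Z. Feng, Y. Zhang, F. Zhou, R. C. Qiu, and Z. Liao. Deep equilibrium models are almost equivalent to not-so-deep explicit models for high-dimensional Gaussian mixtures. arXiv:2402.02697, 2024.

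J. Liu, L. Ding, S. Osher, and W. Yin. Expressive power of implicit models: Rich equilibria and test-time scaling. arXiv:2510.03638, 2025.

I. Safran and O. Shamir. Depth-width tradeoffs in approximating natural functions with neural networks. *ICML*, 2017.

J. S. Walther. A unified algorithm for elementary functions. *Spring Joint Computer Conference*, 1971.

Xiaohui Xie and H. S. Seung. Equivalence of backpropagation and contrastive Hebbian learning in a layered network. *Neural Computation*, 15(2), 2003.

Xingyu Xie, Q. Wang, Z. Ling, X. Li, Y. Wang, G. Liu, and Z. Lin. Optimization induced deep equilibrium networks. arXiv:2105.13228, 2021.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

## A PRELIMINARIES

We use two published results.

**Hoffman's bound (1952).** For every matrix $E$ there is a constant $K_E$ such that the distance from any point $v$ to any nonempty polyhedron $\{v':Ev'\le\pi\}$ is at most $K_E\|\sigma(Ev-\pi)\|$.

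**Ben-Tal & Nemirovski (2001, Theorem 1.1).** For $k\ge1$ and $0<\delta\le1$, there is a set $\Pi_k^\delta\subset\mathbb R^k\times\mathbb R$ with

$$\{(r;t):\|r\|\le t\}\ \subset\ \Pi_k^\delta\ \subset\ \{(r;t):\|r\|\le(1+\delta)t\},$$

described by $O(k\log(2/\delta))$ homogeneous linear inequalities and auxiliary variables.

By Hoffman's bound, these auxiliary variables can be chosen bounded when $(r;t)$ ranges over a bounded subset of $\Pi_k^\delta$.

Throughout the appendix, $\|W\|\le1$. Write $u=Ux+b$ and $r=u-Wz$, and let $W_j$ consist of the rows in patch $j$. Let $G$ be the objective in (2), and define $g$ patchwise by $g(r)_j=e^{-\|r_j\|^2/2}r_j$. Then $\nabla G(z)=z-W^\top g(r)$.

The Jacobian $Dg$ has diagonal blocks $e^{-s^2/2}(I-r_jr_j^\top)$, where $s=\|r_j\|$. Their eigenvalues lie in $[-2e^{-3/2},1]\subset[-0.45,1]$. The derivative of a block in a unit direction has norm at most $(3s+s^3)e^{-s^2/2}\le3$. Therefore

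$$\tfrac12I\preceq\nabla^2G\preceq2I,\qquad \|g(r+v)-g(r)-Dg(r)v\|\le\tfrac32\|v\|^2. \tag{3}$$

Thus $z^*$ is the unique solution of $z=\sigma(W^\top g(r))$. It is also the fixed point of

$$z\mapsto\sigma\big(z-\tfrac12\nabla G(z)\big)=\sigma\big(\tfrac12z+\tfrac12W^\top g(u-Wz)\big), \tag{4}$$

which is a $3/4$-contraction. In particular, $z^*$ is continuous in $u$.

Since $\langle\nabla G(z^*),z^*\rangle=0$, strong convexity gives $\frac12\|z^*\|^2\le\|\nabla G(0)\|\|z^*\|$. If $\|u\|\le R$, it follows that $\|z^*\|\le2R$ and that $r^*=u-Wz^*$ has norm at most $3R$.

## B BUILDING BLOCKS

A **block** of width $k$ is a map

$$S_H(a)=\arg\min_{y\in\mathbb R^k_+}\ \tfrac12y^\top Hy-\langle a,y\rangle,\qquad H\succ0.$$

It is $\|H^{-1}\|$-Lipschitz. A ReLU neuron is the block with $k=1$ and $H=1$.

A **circuit** computes states $y_i=S_{H_i}(a_i(x)+\sum_{j<i}B_{ij}y_j)$ in order, with $a_i$ affine. Its output is affine in its input and states, and its size is the sum of the block widths. Sizes add under composition. Absolute values, minima of two numbers and clipping each cost $O(1)$ neurons.

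**Lemma 1.** *Let $y(x)$ be the state of a circuit of size $N$, and let $C$ be a matrix. On any compact set, $Cy(x)$ is a uniform limit of admissible OptEqs of width $N$. For a ReLU network, it is also a uniform limit of OptEqs of width $N$ with $\|W'\|\to0$.*

*Proof.* For $0<\omega<1$, consider the quadratic function

$$\sum_i\omega^i\Big[\tfrac12y_i^\top H_iy_i-\Big\langle a_i(x)+\sum_{j<i}B_{ij}y_j,\ y_i\Big\rangle\Big]=\tfrac12y^\top Hy-\langle a(x),y\rangle .$$

In the variables $\omega^{i/2}y_i$, its Hessian $\tilde H$ has diagonal blocks $H_i$, and blocks $-\omega^{(i-j)/2}B_{ij}$ below the diagonal. So $H\succ0$ for small $\omega$.

Let $y^\omega$ be the minimizer over the nonnegative orthant. It is optimal in each block separately, so

$$y_i^\omega=S_{H_i}\Big(a_i(x)+\sum_{j<i}B_{ij}y_j^\omega+\sum_{j>i}\omega^{j-i}B_{ji}^\top y_j^\omega\Big).$$

Induction on $i$ gives $\|y^\omega-y\|\le K\omega\|y^\omega\|$, where $K$ depends only on the circuit. Hence $\|y^\omega-y\|\le K\omega\|y\|/(1-K\omega)$ for small $\omega$, and $y^\omega\to y$ uniformly on compact sets.

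Now take $W'=(I-t^2H)^{1/2}$, $U'x+b'=ta(x)$ and $W'_c=tC$. For small $t>0$, this OptEq is admissible. Its state is $y^\omega/t$, so its output is $Cy^\omega$.

For a ReLU network, $\tilde H\to I$ as $\omega\to0$. Use the rescaled variables, divide the objective by $\|\tilde H\|$, and undo the rescaling in the readout. This gives $W'=(I-\tilde H/\|\tilde H\|)^{1/2}\to0$. ∎

**Lemma 2.** *Consider the problem of minimizing $J(v)=\frac12v^\top Av+\langle\ell(\theta),v\rangle$ subject to $Ev\le\pi(\theta)$, with $k$ variables and $k'$ inequalities. Here $A\succeq0$ and $E$ are fixed, $\ell$ and $\pi$ are affine, and $\theta$ ranges over a bounded set. Let $v^0(\theta)$ be a bounded family of feasible points. For every $\zeta>0$, there is a circuit of size $2k+k'$ that maps each $\theta$ to a point within $\zeta$ of a feasible $\bar v$ with $J(\bar v)\le J(v^0)+\zeta$.*

*Proof.* Write $v=v^+-v^-$ and minimize

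$$J(v)+\alpha(\|v^+\|^2+\|v^-\|^2)+M\|Ev+y-\pi(\theta)\|^2$$

over $v^+,v^-,y\ge0$. For $\alpha,M>0$, this is a block whose input is affine in $\theta$. Its minimum is at most $J(v^0)+\alpha\|v^0\|^2$. Fix $\alpha$ so that $\alpha\|v^0\|^2\le\zeta/2$ for all $\theta$.

The first two terms are together at least $\alpha\|v\|^2-\|\ell\|\|v\|$. At the minimizer, both $\|v\|$ and the third term are therefore bounded independently of $M$ and $\theta$. So $\sigma(Ev-\pi)\to0$ uniformly as $M\to\infty$. Hoffman's bound gives feasible points $\bar v$ with $\bar v-v\to0$ uniformly. Finally, $J(v)\le J(v^0)+\zeta/2$, and $J$ is Lipschitz on bounded sets uniformly in $\theta$. A large $M$ therefore suffices. ∎

**Lemma 3.** *Let $K\ge2$ and $0<\delta\le1/2$. ReLU networks compute:*

1. *$e^{-t}$ for $0\le t\le K$, with error $\delta$ and size $O(\log(K/\delta))$;*
2. *$tv$ for $|t|,|v|\le K$, with error $\delta|v|$ and size $O(\log(K/\delta))$;*
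3. *a number in $[(1-\delta)\|r\|,\|r\|]$ for $r\in\mathbb R^k$, with size $O(k\log(1/\delta))$;*
4. *$g(r)$ for $\|r\|\le K$, with Euclidean error $\delta$ and size $O(m\log(K/\delta))$.*

*Proof.* For $t\in[0,2\ell]$, put $t'=|t-\ell|$. If $0\le S\le Mt'$ for a constant $M$, then

$$\operatorname{sgn}(t-\ell)\,S=2\min\{S,M\sigma(t-\ell)\}-S. \tag{5}$$

So this multiplication by a sign costs $O(1)$ neurons. In parts 1 and 2, let $L=\lceil\log(2K/\delta)\rceil$ and $\Delta=K2^{-L}\le\delta/2$. At level $i$, let $\ell=2^i\Delta$.

*Part 1.* Let $C_i$ and $S_i$ be the piecewise linear interpolants of $\cosh$ and $\sinh$ on $[0,2^i\Delta]$ with mesh $\Delta$. The functions $C_0,S_0$ are affine. Since $0\le S_i(t')\le e^Kt'$, identity (5) computes $\tilde S=\operatorname{sgn}(t-\ell)S_i(t')$. We have

$$C_{i+1}(t)=\cosh(\ell)\,C_i(t')+\sinh(\ell)\,\tilde S,\qquad S_{i+1}(t)=\sinh(\ell)\,C_i(t')+\cosh(\ell)\,\tilde S,$$

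because the two sides agree at mesh points and are affine between them. Each level adds $O(1)$ neurons. The function $C_L-S_L$ interpolates $e^{-t}$, so its error is at most $\Delta$.

*Part 2.* First let $t,v\ge0$. Define

$$M_0(t)=\min\{\Delta v,Kt\},\qquad M_{i+1}(t)=\ell v+\operatorname{sgn}(t-\ell)M_i(t').$$

By induction, $M_i$ is nondecreasing and $K$-Lipschitz on $[0,2^i\Delta]$, and it equals $tv$ at mesh points. Thus (5) applies at each level, and $|M_L(t)-tv|\le\Delta v$. For arbitrary signs, split both factors into positive and negative parts. The total error is at most $2\Delta|v|$.

*Part 3.* This is the feedforward form of the Ben-Tal–Nemirovski construction. For a planar vector, first take absolute values of both coordinates. At step $i\ge1$, rotate by $-\pi/2^{i+1}$ and take the absolute value of the second coordinate. The norm is preserved, and the angle now lies in $[0,\pi/2^{i+1}]$. So the first coordinate underestimates the norm with relative error at most $2^{-i}$.

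For general $k$, pad with zeros and combine coordinates along a complete binary tree. Use $\lceil\log(1/\delta)\rceil+l$ steps at height $l\ge1$. The relative errors sum to at most $\delta$, and the size is $\sum_lO(k2^{-l}(\log(1/\delta)+l))=O(k\log(1/\delta))$.

*Part 4.* Use parts 1–3 with accuracy $\delta'$. In each patch, compute the norm, square it, halve it, clip it to $[0,K^2]$, and apply the exponential. This gives $e^{-\|r_j\|^2/2}$ with error $O(K^2\delta')$. Multiply by each coordinate of $r_j$, with the coordinate in the role of $v$. The error in patch $j$ is $O(K^2\delta')\|r_j\|$, so the total error is $O(K^3\delta')$. Take $\delta'$ to be a small constant times $\delta/K^3$. ∎

## C PROOF OF THEOREM 2

We first show that the cost of an increment of $g$ depends only on the relative precision required.

**Lemma 4.** *Let $K\ge2$, $0<\rho\le K$ and $0<\eta\le1/2$. A ReLU network of size $O(m\log(K/\eta))$ computes $g(r+v)-g(r)$ with error $\eta\rho$ whenever $\|r\|\le K$ and $\|v\|\le\rho$.*

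*Proof.* Put $\nu=\eta/6$. Let $\tilde g$ approximate $g$ with error $\eta\nu/4$ on the ball of radius $2K$. If $\rho\ge\nu$, output $\tilde g(r+v)-\tilde g(r)$. Otherwise, output

$$\frac\rho\nu\Big[\tilde g\Big(r+\frac\nu\rho v\Big)-\tilde g(r)\Big].$$

Replacing $\tilde g$ by $g$ changes this expression by at most $\eta\rho/2$. By (3), the resulting expression and the true increment are each within $\frac32\rho\nu=\eta\rho/4$ of $Dg(r)v$. ∎

Put $\rho_k=2R(7/8)^k$. Let $T$ be the least power of two with $\rho_T\le\varepsilon/2$, so that $T=O(\log(R/\varepsilon))$. For $1\le k<T$, let $p(k)$ be the largest power of two dividing $k$, and set $p(0)=T$. Starting from $z_0=0$, we compute

$$r_k=u-Wz_k,\qquad z_{k+1}=\sigma\big(\tfrac12z_k+\tfrac12W^\top\hat g_k\big).$$

In this section, subscripts denote iterations. We construct $\hat g_k$ so that

$$\|z_k-z^*\|\le\rho_k,\qquad \|\hat g_k-g(r_k)\|\le\rho_k4^{-p(k)}. \tag{6}$$

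The first bound holds at $k=0$. Lemma 3 gives the second at $k=0$ with $O(m(T+\log R))$ neurons. If both hold at $k$, then the contraction (4) gives

$$\|z_{k+1}-z^*\|\le\tfrac34\rho_k+\tfrac18\rho_k=\rho_{k+1}.$$

To define $\hat g_k$ for $1\le k<T$, write $p=p(k)$ and $k'=k-p$. Then $p(k')\ge2p$, $\|r_{k'}\|\le5R$ and $\|r_k-r_{k'}\|\le2\rho_{k'}$. Let $\hat g_k$ be $\hat g_{k'}$ plus the approximation of $g(r_k)-g(r_{k'})$ given by Lemma 4, with $K=5R$, $\rho=2\rho_{k'}$ and $\eta=16^{-p}$. Its error is at most

$$3\rho_{k'}16^{-p}=3\rho_k14^{-p}\le\rho_k4^{-p}.$$

This proves (6), and $\|z_T-z^*\|\le\varepsilon/2$.

Step $k$ uses $O(h(p(k)+\log R))$ neurons, and $\sum_{k<T}p(k)=O(T\log T)$. This gives the stated size. Since $z_T$ is part of the network's state, Lemma 1 gives the statement about OptEqs. ∎

## D PROOF OF THEOREM 1

Split the objective as

$$G(z)=Q(z)+\sum_j\phi(\|r_j\|),\qquad Q(z)=\tfrac12\|z\|^2-\tfrac14\|u-Wz\|^2,\qquad\phi(s)=\tfrac14s^2-e^{-s^2/2}.$$

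Then $\nabla^2Q\succeq\frac12I$. Also $\phi''(s)=\frac12+(1-s^2)e^{-s^2/2}$ lies in $[\frac1{20},\frac32]$, and $|\phi'''|\le3$. For $s\ge0$, define

$$w(s)=\frac1{\phi''(s)}-\frac23,\qquad\lambda(s)=\phi'(s)-s\phi''(s)=s^3e^{-s^2/2}.$$

Since $\frac32-\phi''(s)\le\frac32s^2$, we have $0\le w(s)\le20s^2$. Also $0\le\lambda(s)\le\min\{s,s^3\}$. Taylor's theorem for $\phi'$ gives

$$\Big|\frac{s'}{\frac23+w(s)}+\lambda(s)-\phi'(s')\Big|\le\tfrac32(s'-s)^2. \tag{7}$$

**Lemma 5 (Newton step).** *For $0<\eta\le1/2$, there is a circuit of size $O(h\log(R/\eta))$ that maps every $(u,\hat z)$ with $\|u\|\le R$ and $\rho:=\|\hat z-z^*\|\le1$ to a point $z^+$ with*

$$\|z^+-z^*\|\le6\rho^2+\eta.$$

*Proof.* Let $0<\delta\le1/2$, to be chosen at the end. Put $s_j^*=\|r_j^*\|$, so that $\|s^*\|\le3R$.

**Step 1: computing the coefficients.** Apply Lemma 3(3) to each patch of $u-W\hat z$. This gives numbers $s_j\ge0$ with

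$$\|s\|\le4R,\qquad\|s-s^*\|\le\rho+4R\delta. \tag{8}$$

The values $\lambda(s_j)$ and $\phi''(s_j)$ require one exponential and a bounded number of products. All intermediate ranges and Lipschitz constants are $R^{O(1)}$, and we clip computed values to their known ranges.

We also need the reciprocal of a number $a\in[\frac1{20},\frac32]$. Apply Lemma 2 to the problem of minimizing $t$ subject to $0\le t\le20$ and $(2,t-a;\,t+a)\in\Pi_2^{\delta'}$. The value $t=1/a$ is feasible. Every feasible $t$ satisfies $4\le4ta+3\delta'(t+a)^2$, so $t\ge1/a-O(\delta')$. We thus obtain $1/a$ with error $O(\delta')$ and size $O(\log(2/\delta'))$.

Hence $w(s_j)$ and $\lambda(s_j)$ can be computed with error $\delta^2$ at size $O(\log(R/\delta))$ per patch. Subtract $\delta^2$ from each result and apply $\sigma$. This gives $w_j,\lambda_j\ge0$ with

$$0\le w(s_j)-w_j\le2\delta^2,\qquad0\le\lambda(s_j)-\lambda_j\le\min\{2\delta^2,s_j^3\}\le2\delta s_j. \tag{9}$$

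**Step 2: a quadratic program.** The variables are $z\ge0$, three real numbers $p_j,q_j,t_j$ for each patch, and the auxiliary variables of the cones below. With $\kappa=21\delta R^2$ and $r=u-Wz$, minimize

$$J=Q(z)+\sum_jJ_j,\qquad J_j=\tfrac34p_j^2+\tfrac12t_j+\lambda_j(p_j+q_j)+\kappa(t_j+w_j),$$

subject to

$$\Big(r_j;\ \frac{p_j+q_j}{1+\delta}\Big)\in\Pi_{m_j}^\delta,\qquad(2q_j,\ t_j-w_j;\ t_j+w_j)\in\Pi_2^\delta. \tag{10}$$

There are $O(h\log(1/\delta))$ variables and inequalities. Apart from an additive constant in $J$, the parameters $(u,w,\lambda)$ enter only the linear cost and the right-hand sides, and they do so affinely. So the program has the form required by Lemma 2.

**Step 3: a reference point.** Define

$$\xi_j=\frac{(1+\delta)s_j^*}{\frac23+w_j}.$$

Then $0\le\xi_j\le3s_j^*\le9R$, so $\kappa\ge\frac\delta4(1+\xi_j^2)$. The point

$$z=z^*,\qquad p_j=\tfrac23\xi_j,\qquad q_j=w_j\xi_j,\qquad t_j=w_j\xi_j^2$$

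satisfies (10) even with exact second-order cones. It therefore extends to a feasible point, bounded uniformly in the parameters. Let $J^0$ be its cost. The cost of patch $j$ at this point is

$$J_j^0=(1+\delta)\big(\tfrac12\xi_j+\lambda_j\big)s_j^*+\kappa w_j(1+\xi_j^2).$$

**Step 4: a lower bound at every feasible point.** The constraints (10) imply $p_j+q_j\ge\|r_j\|$ and $t_j+w_j\ge0$. Pair the vector $(2q_j,t_j-w_j)$ with $(2\xi_j,\xi_j^2-1)$, which has norm $1+\xi_j^2$. Cauchy–Schwarz and (10) give

$$4\xi_jq_j+(\xi_j^2-1)(t_j-w_j)\le(1+\delta)(1+\xi_j^2)(t_j+w_j).$$

Rearranging and using the bound on $\kappa$, we obtain

$$\tfrac12t_j+\kappa(t_j+w_j)\ge\xi_jq_j-\tfrac12w_j\xi_j^2.$$

Also $\frac34p_j^2\ge\xi_jp_j-\frac13\xi_j^2$. Put $\alpha_j=\xi_j+\lambda_j\ge0$. Since $\frac13\xi_j^2+\frac12w_j\xi_j^2=\frac12(1+\delta)\xi_js_j^*$, these inequalities give

$$J_j\ge\alpha_j\|r_j\|-\tfrac12(1+\delta)\xi_js_j^*.$$

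Subtracting the reference cost and summing over patches,

$$J-J^0\ge Q(z)-Q(z^*)+\sum_j\alpha_j(\|r_j\|-s_j^*)-\Gamma, \tag{11}$$

where

$$\Gamma=\delta\sum_j\alpha_js_j^*+\kappa\sum_jw_j(1+\xi_j^2)=O(\delta R^6).$$

The last estimate uses $\alpha_j\le3s_j^*+s_j$ and $\sum_jw_j\le20\|s\|^2$. It does not involve the number of patches.

**Step 5: the error.** Put $D_j=\alpha_j-\phi'(s_j^*)$. By (7) and (9),

$$|D_j|\le\tfrac32(s_j-s_j^*)^2+6\delta s_j^*+2\delta s_j.$$

By (8), it follows that $\|D\|\le\frac32\rho^2+O(\delta R^2)$.

Choose unit vectors $\nu_j$ with $r_j^*=s_j^*\nu_j$, and write $v=z-z^*$. Then

$$\|r_j\|-s_j^*\ge-\langle\nu_j,W_jv\rangle,\qquad\nabla G(z^*)=\nabla Q(z^*)-\sum_j\phi'(s_j^*)W_j^\top\nu_j.$$

Since $z\ge0$, optimality of $z^*$ gives $\langle\nabla G(z^*),v\rangle\ge0$. Using these facts and the strong convexity of $Q$ in (11), we get

$$J-J^0\ge\tfrac14\|v\|^2-\sum_jD_j\langle\nu_j,W_jv\rangle-\Gamma\ge\tfrac14\|v\|^2-\|D\|\|v\|-\Gamma.$$

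Every feasible point with $J\le J^0+\delta$ therefore satisfies

$$\|v\|\le4\|D\|+2\sqrt{\Gamma+\delta}\le6\rho^2+O(R^3\sqrt\delta).$$

Apply Lemma 2 with $\zeta=\delta$, and let $z^+$ be the $z$-component of its output. Taking $\delta$ to be a small absolute constant times $\eta^2/R^6$ gives both the error bound and the size bound. ∎

**Completing the proof.** Put $\rho_i=2^{-2^i}/12$, so that $\rho_0=1/24$ and $\rho_{i+1}=12\rho_i^2$. Theorem 2 reaches error $\rho_0$ with $O(h\log^2R)$ neurons. Lemma 5 with $\eta=6\rho_i^2$ reduces error $\rho_i$ to $\rho_{i+1}$ at size $O(h(2^i+\log R))$.

Stop at the least $L\ge0$ with $2^L\ge\log(1/\varepsilon)$. Then $\rho_L\le\varepsilon/12$ and $2^L\le2\log(1/\varepsilon)$. Since $L\log R\le L^2+\log^2R$, the total size is

$$O\big(h(\log^2R+2^L+L\log R)\big)=O\big(h(\log(1/\varepsilon)+\log^2R)\big).$$

Pass the result through $n$ further ReLUs. This makes it part of the circuit's state and does not increase the error, because $z^*\ge0$. Lemma 1 turns the circuit into one admissible OptEq of the same width, with additional error at most $\varepsilon/2$. ∎

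## E PROOF OF THEOREM 3

**Lemma 6.** *Suppose that $f$ or $-f$ is $\alpha$-strongly convex on a $k$-dimensional disc of radius $\varrho$. A ReLU equilibrium network with $N$ neurons that approximates $f$ to error $\varepsilon$ on this disc has $N\ge\frac k2\log\frac{\alpha\varrho^2}{16\varepsilon}$.*

*Proof.* Fix a subset of the neurons. Consider the solutions $(x,y)$ with $x$ in the disc whose preactivations are nonnegative on this subset and nonpositive elsewhere. They form a convex set. By uniqueness of the equilibrium, the output is affine on the projection of this set to the disc. These $2^N$ convex projections cover the disc.

If $x$ and $x'$ lie in the same projection, then

$$\frac\alpha8\|x-x'\|^2\le\Big|\frac{f(x)+f(x')}2-f\Big(\frac{x+x'}2\Big)\Big|\le2\varepsilon.$$

So each projection lies in a disc of radius $4\sqrt{\varepsilon/\alpha}$. Comparing volumes gives $2^N(4\sqrt{\varepsilon/\alpha})^k\ge\varrho^k$. ∎

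**Part (a).** Take $n=1$, $m=h$ and $d=h-1$, with $W=b=\frac12e_1$ and $Ux=\frac12(0,x)$. The equilibrium equation is

$$z=\sigma\Big(\tfrac14(1-z)\,e^{-((1-z)^2+\|x\|^2)/8}\Big).$$

Its solution lies in $(0,1)$ and satisfies

$$\|x\|^2=8\ln\frac{1-z}{4z}-(1-z)^2.$$

The right side has negative derivative on $(0,1)$. Hence $z^*(x)=\chi(\|x\|^2)$ for a smooth function $\chi$ that has $\chi'<0$ and does not depend on $h$. The Hessian of $z^*$ is $2\chi'I+4\chi''xx^\top$. It is at most $-\alpha I$ on $\|x\|\le\varrho$, for absolute constants $\alpha>0$ and $0<\varrho\le1$. Apply Lemma 6 with $k=h-1$. ∎

**Part (b).** Let $k=\operatorname{rank}U$. The claim is trivial unless $k\ge2$. By Lemma 6, it suffices to find a $(k-1)$-dimensional disc in $\mathcal X$ on which $f$ has definite Hessian.

The set of interior points of $\mathcal X$ where $f\ne0$ is open and nonempty. Choose a point in it at which the support $S$ of $z^*$ is largest. By continuity, the support equals $S$ and $f\neq0$ on a neighborhood $\Omega$ of this point. Restrict to the affine subspace through the point parallel to $(\ker U)^\perp$. We may then assume that $x\in\mathbb R^k$ and that $x\mapsto u(x)$ is injective.

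Let $V$ consist of the columns of $W$ indexed by $S$, and put $\beta(x)=e^{-\|r^*(x)\|^2/2}$. By (3) and the implicit function theorem, $z^*$ and $\beta$ are smooth on $\Omega$. There we have $z_S^*=\beta V^\top r^*$, and hence $r^*=(I+\beta VV^\top)^{-1}u$. Define

$$a(\beta,x)=\beta\big\langle V(w_c)_S,\ (I+\beta VV^\top)^{-1}u(x)\big\rangle,\qquad E(\beta,x)=\ln\beta+\tfrac12\big\|(I+\beta VV^\top)^{-1}u(x)\big\|^2.$$

On $\Omega$, these satisfy

$$f(x)=a(\beta(x),x),\qquad E(\beta(x),x)=0. \tag{12}$$

For fixed $\beta$, the function $a$ is affine in $x$ and $E$ is a strictly convex quadratic. By (12), no level set of $\beta(\cdot)$ in $\Omega$ contains a segment. In particular, $\nabla\beta\ne0$ on some nonempty open set $\Omega'\subset\Omega$.

At a point of $\Omega'$, differentiate (12) twice in a nonzero direction $v\perp\nabla\beta$:

$$\partial_v^2f=(\partial_\beta a)\,\partial_v^2\beta,\qquad(\partial_\beta E)\,\partial_v^2\beta=-v^\top(\nabla_x^2E)v<0.$$

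Such a direction exists because $k\ge2$. Thus $\partial_\beta E\ne0$, and

$$\partial_v^2f=-\frac{\partial_\beta a}{\partial_\beta E}\ v^\top(\nabla_x^2E)v.$$

If $\partial_\beta a\ne0$ at this point, the Hessian of $f$ is definite on $(\nabla\beta)^\perp$. By continuity, it stays definite on a small disc in that hyperplane, as required.

Suppose instead that $\partial_\beta a(\beta(x),x)=0$ throughout $\Omega'$. Fix $\beta_0$ in the open set $\beta(\Omega')$. The affine function $\partial_\beta a(\beta_0,\cdot)$ vanishes on the level set $\{x\in\Omega':\beta(x)=\beta_0\}$. This set is a smooth hypersurface of positive dimension that contains no segment, so it lies in no hyperplane. The affine function is therefore identically zero.

Thus, for each $x$, the rational function $a(\cdot,x)$ has zero derivative on an interval, so it is constant. Since $a(0,x)=0$, it is zero. By (12), $f=0$ on $\Omega$, which contradicts the choice of $\Omega$. ∎
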